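\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath,bm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\A}{{\bm A}}
\newcommand{\bs}{{\bm\sigma}}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{\bf A Short Proof of Strong Consistency for\\ Profile-Pseudo Likelihood Community Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The profile-pseudo likelihood method of \citet{wang} is a fast way to fit a stochastic block model. Its main statistical guarantee is that a single label update recovers all communities exactly with high probability. The original proof treats directed networks first and reaches undirected networks by a coupling, which requires an extra condition on the model and on the initial labels. In this article, we give one short proof for both kinds of network. It consists of a rounding argument, which reduces the update to two majority votes, and one elementary tail bound. The proof yields smaller error probabilities and needs neither the coupling nor the extra condition. We also extend it to $K$ communities.
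\end{abstract}

\section{Introduction}

Community detection is the task of recovering groups of similarly connected nodes from an observed network. The standard statistical framework for it is the stochastic block model \citep[SBM;][]{holland}, where the chance of an edge is set by the groups of its two endpoints. An estimator is strongly consistent if, with probability tending to one, it labels every node correctly.

Since the SBM likelihood is hard to maximize, \citet{amini} replaced it by a pseudo likelihood, and proved that one update mislabels a vanishing fraction of the nodes. \citet{wang} then introduced the profile-pseudo likelihood, in which rows and columns carry separate labels. They showed that their algorithm never decreases its objective and, as their main result, that one update is strongly consistent (their Theorem~2 for directed networks and Theorem~3 for undirected networks).

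Their directed proof applies Bernstein's inequality twice, and controls the weighted edge counts and the estimated community sizes separately. Their undirected proof repeats this reduction, couples the network to a directed one, and applies Bernstein's inequality twice more to bound the coupling errors. Absorbing these errors requires an extra condition. That condition fails unless more than five sixths of the initial labels are correct, up to a swap.

We keep the outline of \citet{wang}: the row posteriors are within $O(1/n)$ of the truth, so the column update behaves as if the truth were known. Three observations remove most of the work.
\begin{enumerate}
\item No coupling is needed. Each event to be controlled involves one row or one column, whose entries are independent even in a symmetric matrix. The coupling comes from \citet{amini}, who count mislabeled rows and therefore use independence \emph{between} rows. A union bound does not use it.
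\item After rescaling, the score of a column is within less than one of an integer, namely the margin of a majority vote. It therefore has the sign of that integer whenever the integer is nonzero. This replaces the slack parameters and the separate analysis of community sizes.
\item Both the row step and the column step compare one half of a line of the matrix with the other half. A single tail bound thus serves both steps, in both models and in all sign cases.
\end{enumerate}

The tools themselves are familiar. \citet[Remark~2]{amini} interpreted their update as a majority vote. Writing a likelihood update as a penalized vote is standard; see \citet{gao} and \citet{zhang}. Our tail bound is an instance of the method of \citet{chernoff}, and differences of binomial counts are central to the exact recovery analysis of \citet{abbe}. Among recent work, \citet{chen} adapt the profile-pseudo likelihood to undirected signed networks. They state a bound of the same shape as that of \citet{wang}, for any nontrivial initial overlap, under conditions that involve the edge signs. \citet{liu} reach the sharp recovery threshold for a different estimator, iterated variational EM from a spectral start, by a longer argument that uses operator norm bounds. We use none of these results.

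Section~\ref{sec:ppl} recalls the method. Section~\ref{sec:theory} states the consistency results, Section~\ref{sec:ext} treats $K$ communities, and Section~\ref{sec:disc} discusses their scope. All proofs are in the supplementary materials that follow the references, and the main one is in Section~\ref{sec:main}.

\section{Profile-Pseudo Likelihood}\label{sec:ppl}

Let $\A\in\{0,1\}^{n\times n}$ be an adjacency matrix, and write $f(x;r)=r^x(1-r)^{1-x}$. For column labels $\bm e\in\{1,\ldots,K\}^n$ and parameters $\bm\Omega=(\bm\pi,\bm P)$, consisting of mixing proportions and edge probabilities, the log pseudo likelihood is
\[
\ell(\bm\Omega,\bm e)=\sum_{i=1}^n\log\Big\{\sum_{l=1}^K\pi_l\prod_{j=1}^n f(A_{ij};P_{le_j})\Big\}.
\]
An outer iteration of the algorithm first runs EM on $\bm\Omega$ with $\bm e$ held fixed. The E-step computes the row posteriors
\begin{equation}\label{eq:tau}
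\tau_{il}\propto\pi_l\prod_{j=1}^n f(A_{ij};P_{le_j}),\qquad \sum_{l=1}^K\tau_{il}=1 .
\end{equation}
The iteration then replaces each column label $e_j$ by
\begin{equation}\label{eq:update}
\hat c_j=\arg\max_{k}\sum_{i=1}^n\sum_{l=1}^K\tau_{il}\log f(A_{ij};P_{lk}).
\end{equation}
For completeness we include the ascent property, which is Theorem~1 of \citet{wang}. The consistency proof does not depend on it.

\begin{theorem}\label{thm:ascent}
No outer iteration decreases $\ell(\bm\Omega,\bm e)$.
\end{theorem}

\section{Consistency Results}\label{sec:theory}

The setting is that of \citet[Section~3]{wang}. The true labels $\bm c$ divide the nodes into two communities of size $m=n/2$. Each $A_{ij}$, including those on the diagonal, is Bernoulli with mean $p$ if $c_i=c_j$ and mean $q$ otherwise. For distinct $a,b\in[0,m]$, which may depend on $n$, there are two models.
\begin{description}
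\item[Directed.] All entries are independent, $p=a/m$ and $q=b/m$.
\item[Undirected.] The matrix is symmetric, the entries with $i\le j$ are independent, $p=1-(1-a/m)^2$ and $q=1-(1-b/m)^2$.
\end{description}

For $\gamma\in(0,1)\setminus\{1/2\}$, let $\mathcal E^\gamma$ be the set of labelings that agree with $\bm c$ on exactly $\gamma m$ nodes of each community. Such a labeling uses each label $m$ times. For $\delta>1$, let
\[
\mathcal P^\delta_{a,b}=\big\{(\hat a,\hat b)\in(0,m)^2:\ \hat a/\hat b\ge\delta\text{ if }a>b,\quad \hat b/\hat a\ge\delta\text{ if }a<b\big\}.
\]
Here $(0,m)^2$ is the range in which the logarithms in \eqref{eq:update} are finite. Define $(\hat p,\hat q)$ from $(\hat a,\hat b)$ in the same way as $(p,q)$ from $(a,b)$. The one-step estimator $\hat{\bm c}$ is given by \eqref{eq:tau} and \eqref{eq:update} with $\bm e=\bm e^{(0)}\in\mathcal E^\gamma$, uniform $\bm\pi$, and $\bm P$ equal to $\hat p$ on the diagonal and $\hat q$ off it. We study the event
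\[
\mathcal R=\big\{\hat{\bm c}=\bm c\text{ up to a permutation of the labels, for every }(\hat a,\hat b)\in\mathcal P^\delta_{a,b}\big\}.
\]
Put
\[
g=|2\gamma-1|,\qquad L=\frac{\log(2n)}{\log\delta},\qquad S=\frac{(a-b)^2}{a+b},\qquad
J=\begin{cases}S&\text{(directed)},\\ S/2&\text{(undirected)}.\end{cases}
\]

\begin{theorem}\label{thm:main}
In either model, if $gJ\ge 2L$, then for each $\bm e^{(0)}\in\mathcal E^\gamma$,
\[
\PP(\mathcal R)\ge 1-ne^{-J/2}-ne^{-g^2J/8}.
\]
\end{theorem}

In particular, $\hat{\bm c}$ is strongly consistent in both models when $S\ge C\log n$ for a constant $C>\max\{16/g^2,\,8/(g\log\delta)\}$. A comparison of exponents gives Theorems~2 and~3 of \citet{wang} with their exact constants. We state them as parts (i) and (ii) below, where $a_\gamma=\{a+b-g(a-b)\}/2$.

\begin{cor}\label{cor:source}
Let $S\ge C\log n$ with $C\ge 8/(g\log\delta)$, and let $\bm e^{(0)}\in\mathcal E^\gamma$.
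\begin{enumerate}
\item[(i)] In the directed model, for every $\epsilon>0$ and all $n\ge e^{5\epsilon/C}$,
\[
1-\PP(\mathcal R)\le ne^{-\frac{(a-b-2\epsilon)^2}{4(a+b)}}+n(n+2)e^{-g^2S/8}.
\]
\item[(ii)] In the undirected model, for all $\epsilon,\rho\in(0,1)$,
\[
1-\PP(\mathcal R)\le 3ne^{-(1-\rho)^2S/64}+n(n+2)\Big\{e^{-(1-\epsilon)^2g^2S/16}+2e^{-\epsilon^2a_\gamma/(2+\epsilon)}\Big\}.
\]
\end{enumerate}
\end{cor}

The original form of (ii) also assumes $2(1+\epsilon)a_\gamma\le\epsilon g|a-b|$. That assumption implies $4a_\gamma<g|a-b|$, which forces $a>5b$ and $g>2/3$. Theorem~\ref{thm:main} covers undirected networks with any overlap $\gamma\ne1/2$ and with either ordering of $a$ and $b$.

\section{Extensions}\label{sec:ext}

Now let there be $K\ge2$ communities of size $m=n/K$. The two models, the estimator, $S$, $J$ and $\mathcal R$ are defined as before. Suppose that $\bm e^{(0)}$ uses each label $m$ times and is correct on $\gamma_km$ nodes of community $k$, where $\gamma_k>1/2$. Put $g_{kl}=\gamma_k+\gamma_l-1$ and $g_*=\min_{k\ne l}g_{kl}$.

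\begin{theorem}\label{thm:K}
In either model, if $g_*J\ge4\log(2Kn)/\log\delta$, then
\[
\PP(\mathcal R)\ge1-(K-1)ne^{-J/2}-m\sum_{k\ne l}e^{-g_{kl}^2J/8}.
\]
\end{theorem}

This contains Corollaries~1 and~2 of \citet{wang}, whose proofs are omitted there. Indeed, since $2Kn\le n^3$, the hypothesis holds when $S\ge C\log n$ with $C\ge24/(g_*\log\delta)$. Our prefactors are no larger than theirs. The directed exponents compare exactly as in Corollary~\ref{cor:source}(i). Their undirected exponents are at most $S/32$ and $g_{kl}^2S/24$, while the corresponding ones here are $S/4$ and $g_{kl}^2S/16$.

\section{Discussion}\label{sec:disc}

With high probability, one profile-pseudo likelihood update coincides with two rounds of majority voting. The votes do not involve $(\hat a,\hat b)$, which explains why the guarantee is uniform in the fitted parameters. Each vote reads one row or one column, which explains why the symmetry of $\A$ is harmless. With two communities the fitted parameters may even be in the wrong order, since Lemma~\ref{lem:round} below uses only the size of their log odds ratio.

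The results share the limitations of the original theorems. The communities are balanced, the constant $C$ depends on $\gamma$ and $\delta$, and $\bm e^{(0)}$ must be fixed or independent of $\A$. We do not claim the sharp recovery threshold.

\newpage
\renewcommand{\thesubsection}{A\arabic{subsection}}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{subsection}{0}
\setcounter{equation}{0}
\begin{center}
{\Large\bf Supplementary Materials}
\end{center}

\subsection{Proof of Theorem \ref{thm:ascent}}

We use the standard argument of \citet{neal}. Let
\[
F(\bm\tau,\bm\Omega,\bm e)=\sum_{i,l}\tau_{il}\Big\{\log\frac{\pi_l}{\tau_{il}}+\sum_j\log f(A_{ij};P_{le_j})\Big\}.
\]
By Jensen's inequality $F\le\ell$, with equality when $\bm\tau$ is given by \eqref{eq:tau}. The E-step, the M-step and \eqref{eq:update} maximize $F$ over $\bm\tau$, $\bm\Omega$ and $\bm e$, respectively. So $F$ equals the old value of $\ell$ after the first E-step, never decreases, and ends no higher than the new value of $\ell$. \qed

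\subsection{Proof of Theorem \ref{thm:main}}\label{sec:main}

Code the labels $1,2$ as $+1,-1$, and let $\bm z$, $\bs$ and $\hat{\bm z}$ be the codes of $\bm c$, $\bm e^{(0)}$ and $\hat{\bm c}$. Both $\bm z$ and $\bs$ sum to zero. For $x\in\{0,1\}$ we can write
\begin{equation}\label{eq:llr}
\log\frac{f(x;\hat p)}{f(x;\hat q)}=\theta(x-\lambda),\qquad \theta=\log\frac{\hat p(1-\hat q)}{\hat q(1-\hat p)}.
\end{equation}
The left side has opposite signs at $x=0$ and $x=1$, so $0<\lambda<1$. The first lemma is deterministic.

\begin{lemma}\label{lem:round}
Let $|\theta|\ge\log\delta$. Suppose that $\bm y\in\{\pm1\}^n$ sums to zero and that $y_i(\A\bs)_i\ge L$ for all $i$. Then $\hat z_j=\sign(\A^\top\bm y)_j$ whenever $(\A^\top\bm y)_j\ne0$.
\end{lemma}

\begin{proof}
By \eqref{eq:tau} and \eqref{eq:llr}, $\log(\tau_{i1}/\tau_{i2})=\theta\sum_j(A_{ij}-\lambda)\sigma_j=\theta(\A\bs)_i$. In \eqref{eq:update}, the score of label 1 minus that of label 2 is therefore
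\[
\theta\sum_i(A_{ij}-\lambda)(\tau_{i1}-\tau_{i2})=|\theta|\sum_i(A_{ij}-\lambda)u_i,\qquad u_i=\tanh\frac{|\theta|(\A\bs)_i}{2}.
\]
Since $0<1-\tanh(t/2)<2e^{-t}$, we have $|u_i-y_i|<2\delta^{-L}=1/n$. As $\bm y$ sums to zero and $|A_{ij}-\lambda|<1$,
\[
\Big|\sum_i(A_{ij}-\lambda)u_i-(\A^\top\bm y)_j\Big|=\Big|\sum_i(A_{ij}-\lambda)(u_i-y_i)\Big|<1 .
\]
A number at distance less than one from a nonzero integer has the sign of that integer.
\end{proof}

\begin{lemma}\label{lem:tail}
Given $2m$ independent Bernoulli variables, let $U$ be the sum of $m$ of them and $V$ the sum of the others. Let $\mu=\EE(U-V)$ and $\nu=\min\{\EE(U+V),\,2m-\EE(U+V)\}$. Then
\[
\PP(U-V\le x)\le e^{-(\mu-x)^2/(2\nu)}\qquad\text{for }0\le x<\mu .
\]
\end{lemma}

\begin{proof}
Since $U-V=(m-V)-(m-U)$, we may assume $\nu=\EE(U+V)$. Choose $t>0$ with $\sinh t=h:=(\mu-x)/\nu$. Then $t\le h$ and $\cosh t=\sqrt{1+h^2}\le1+h^2/2$. A Bernoulli variable $B$ satisfies $\EE e^{\pm tB}\le\exp\{(e^{\pm t}-1)\EE B\}$, so Markov's inequality for $e^{-t(U-V)}$ gives
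\[
\PP(U-V\le x)\le e^{tx+\nu(\cosh t-1)-\mu\sinh t}\le e^{hx+\nu h^2/2-\mu h}=e^{-(\mu-x)^2/(2\nu)}.\qedhere
\]
\end{proof}

\noindent\textbf{The parameters.} Put $D=m|p-q|$ and $v=m\min\{p+q,\,2-p-q\}$. In both models,
\begin{equation}\label{eq:par}
D\ge D^2/v\ge J,\qquad\text{and}\qquad \sign(a-b)\,\theta\ge\log\delta\ \text{ on }\mathcal P^\delta_{a,b}.
\end{equation}
The first inequality holds because $D\le v$. The second is immediate in the directed model, where $D=|a-b|$ and $v\le a+b$. In the undirected model $D=r|a-b|$ with $r=2-(a+b)/m$. If $a+b\le m$, then $r\ge1$ and $v\le2(a+b)$. Otherwise $v\le m\{(1-a/m)^2+(1-b/m)^2\}\le(a+b)r^2$. Either way $D^2/v\ge S/2$.

For the last inequality, the odds $\hat p/(1-\hat p)$, as a function of $x=\hat a/m$, equal $x+x^2+\cdots$ in the directed model and $(1-x)^{-2}-1=2x+3x^2+\cdots$ in the undirected model. In both cases the odds divided by $x$ increase with $x$. Hence $e^\theta\ge\hat a/\hat b$ when $\hat a>\hat b$, and $e^{-\theta}\ge\hat b/\hat a$ when $\hat a<\hat b$.

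\medskip\noindent\textbf{The union bound.} We have $\EE\A=\frac{p+q}{2}\bm1\bm1^\top+\frac{p-q}{2}\bm z\bm z^\top$ and $\bm z^\top\bs=(2\gamma-1)n$. So there are nonrandom $\bm y,\bm w\in\{\bm z,-\bm z\}$ with
\[
\EE\A\bs=gD\,\bm y,\qquad \EE\A^\top\bm y=D\,\bm w .
\]
Each of $y_i(\A\bs)_i$ and $w_j(\A^\top\bm y)_j$ is the sum of half of a row or column of $\A$ minus the sum of the other half. In both models the entries of a row or column are independent, and their means add up to $m(p+q)$. Lemma~\ref{lem:tail} with $\nu=v$, together with \eqref{eq:par}, gives
\[
\PP\{y_i(\A\bs)_i\le gD/2\}\le e^{-g^2J/8},\qquad \PP\{w_j(\A^\top\bm y)_j\le0\}\le e^{-J/2}.
\]
With probability at least $1-ne^{-J/2}-ne^{-g^2J/8}$, none of these $2n$ events occurs. In that case, since $gD/2\ge gJ/2\ge L$, Lemma~\ref{lem:round} gives $\hat{\bm z}=\bm w=\pm\bm z$ for every $(\hat a,\hat b)\in\mathcal P^\delta_{a,b}$. \qed

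\subsection{Proof of Corollary \ref{cor:source}}

As $n\ge2$, we have $gJ\ge gS/2\ge4\log n/\log\delta\ge2L$, so Theorem~\ref{thm:main} applies. In (i) it gives the bound $ne^{-S/2}+ne^{-g^2S/8}$. This suffices, because $|a-b|\ge S\ge5\epsilon$ implies $(a-b-2\epsilon)^2\le2(a-b)^2$. In (ii) it gives $ne^{-S/4}+ne^{-g^2S/16}$, which is smaller than the stated bound term by term. \qed

\subsection{Proof of Theorem \ref{thm:K}}

Relations \eqref{eq:llr} and \eqref{eq:par} do not involve $K$ and still hold. Put
\[
s=\sign(a-b),\qquad B_{ik}=\sum_{j:\,e^{(0)}_j=k}A_{ij},\qquad M_{jk}=\sum_{i:\,c_i=k}A_{ij}.
\]
Let $c_i=c_j=k$ and $l\ne k$. Community $k$ has $\gamma_km$ nodes with initial label $k$, and at most $(1-\gamma_l)m$ with initial label $l$. Thus Lemma~\ref{lem:tail} applies to $s(B_{ik}-B_{il})$ with
\[
\mu\ge g_{kl}D,\qquad \nu\le2m\min\{\max(p,q),\,\max(1-p,1-q)\}\le2v .
\]
It applies to $s(M_{jk}-M_{jl})$ with $\mu=D$ and $\nu=v$. Therefore
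\[
\PP\{s(B_{ik}-B_{il})\le g_{kl}D/4\}\le e^{-9g_{kl}^2J/64}\le e^{-g_{kl}^2J/8},\qquad
\PP\{s(M_{jk}-M_{jl})\le0\}\le e^{-J/2}.
\]
Summed over all nodes and all wrong labels, these give the error probability in the theorem.

Suppose that none of these events occurs, and take any $(\hat a,\hat b)\in\mathcal P^\delta_{a,b}$. For $l\ne k=c_i$,
\[
\tau_{il}\le\tau_{il}/\tau_{ik}=e^{-\theta(B_{ik}-B_{il})}\le\delta^{-g_{kl}D/4}\le1/(2Kn).
\]
Hence $\sum_{i,l}|\tau_{il}-1(c_i=l)|=2\sum_i\sum_{l\ne c_i}\tau_{il}<1$. Up to a term that does not depend on $l$, the score of label $l$ in \eqref{eq:update} is $\theta\sum_i(A_{ij}-\lambda)\tau_{il}$. For $l\ne k=c_j$, the score of $k$ minus the score of $l$ is therefore at distance less than $|\theta|$ from $\theta(M_{jk}-M_{jl})$. The latter is at least $|\theta|$, since $s(M_{jk}-M_{jl})$ is a positive integer. So $\hat c_j=c_j$ for every $j$. \qed

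\end{document}
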